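# Nearly optimal complexity for linearly constrained convex optimization with a compatible objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a convex function of $n$ nonnegative variables subject to linear equations. The objective satisfies the compatibility condition of den Hertog, Jarre, Roos and Terlaky with a constant $1\le\gamma\le n$. The theory of self-concordant barriers bounds the number of Newton steps needed to halve the barrier parameter by $O(\gamma\sqrt n)$. We describe a deterministic interior-point method that, started from a suitably centred point, needs only $O(\sqrt{\gamma n}\,\log^4 n)$ steps. We also prove that, for large $n$, every method needs at least $\sqrt{\gamma n}/\log^5 n$ evaluations of the objective in the worst case to divide the initial optimality gap by four. This holds even if the method is randomized and receives derivatives of all orders. Up to logarithmic factors, the cost of a constant reduction of the gap on this class is therefore $\sqrt{\gamma n}$.

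**Keywords.** convex optimization, interior-point methods, self-concordant functions, compatibility, volumetric barrier, oracle complexity.

## 1 Introduction

### 1.1 Compatible objectives

This paper deals with the problem

$$f^*=\inf_{x\in X} f(x),\qquad X=\{x\in\mathbb R^n \mid Ax=b,\ x>0\}, \tag{P}$$

where $n\ge2$ and $f$ is convex and three times continuously differentiable on $X$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-one vector and $h/x$ for the componentwise quotient.

**Definition 1.1** *The function $f$ is $\gamma$-compatible if*

$$\left|\nabla^3f(x)[h,h,h]\right|\le 3\gamma\,\nabla^2f(x)[h,h]\,\|h/x\| \quad\text{for all } x\in X,\ h\in\ker A. \tag{1.1}$$

This condition is a standard way to establish self-concordancy for structured problems. It covers entropy optimization, dual geometric optimization and dual $l_p$-norm optimization [4, 6]. It is preserved by sums, by positive multiples and by a rescaling of the variables.

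### 1.2 Earlier work

Den Hertog, Jarre, Roos and Terlaky [4] showed that the logarithmic barrier for the epigraph of a $\gamma$-compatible function is self-concordant with constant $1+\gamma$. Jarre [8], using the compatibility theory of Nesterov and Nemirovski [14], obtained $\max\{1,\gamma\}$. Glineur [6] lowered the constant to about $\gamma/\sqrt3$ for large $\gamma$. Each of these results gives $O(\gamma\sqrt n)$ Newton steps per halving of the barrier parameter. They leave open whether the linear growth in $\gamma$ belongs to the problem or to the method.

Two other approaches are relevant.

- Vaidya's cutting plane method [16] needs $O(n)$ steps per digit of accuracy and ignores smoothness. The interesting range is thus $\gamma\le n$.
- Functions whose Hessian is stable on Euclidean balls of radius $r$ can be minimized over a ball of radius $R$ in about $(R/r)^{2/3}$ steps [3, 5], and this exponent is optimal for methods based on a ball oracle [3]. Using such a method inside each Dikin ellipsoid along the central path suggests the bound $\gamma^{2/3}\sqrt n$ for (P).

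### 1.3 Purpose and organization of the paper

We show that the correct order is $\sqrt{\gamma n}$ for all $1\le\gamma\le n$, up to powers of $\log n$. To our knowledge, neither the upper nor the lower bound has appeared in the literature.

Section 2 presents the method and its complexity (Theorem 2.1). The idea is the following. After rescaling, the next target point lies in a simplex of size $O(n)$, and Newton's method is efficient on balls of radius about $1/\gamma$. We guess the target and minimize over such a ball, placed a fraction $\tau$ of the way towards the guess. Either the gap decreases by a fraction of order $\tau$, or we obtain a hyperplane separating the guess from the target with margin $1/(\gamma\tau)$. With well-chosen guesses, the second outcome occurs only about $n\gamma\tau$ times. The total $1/\tau+n\gamma\tau$ is of order $\sqrt{\gamma n}$ for the best $\tau$.

Section 3 proves the lower bound (Theorem 3.1). Section 4 applies the method to a coupled version of extended entropy optimization, and Section 5 lists open questions.

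Several ingredients are borrowed. Minimization over small balls comes from [3], and cuts taken at convex combinations appear in Lan's accelerated level method [9]. The guesses rely on Vaidya's volumetric barrier [16] combined with logarithmic terms, as in [1, 10]. The inverse power in our barrier is a device from the theory of self-regular functions [15]. The gain over the exponent $2/3$ arises because the domain is bounded in the $l_1$ norm while regularity is Euclidean; mismatches of this kind are studied in [11]. The lower bound adapts Nemirovski's shifted maximum of affine functions [12] and the idea of local smoothing [7].

## 2 A faster interior-point method

### 2.1 Definitions

We assume $1\le\gamma\le n$ and work in exact real arithmetic. A *step* consists of at most one evaluation of $f$, $\nabla f$ and $\nabla^2f$ at a point of $X$, together with a bounded number of products and inversions of matrices of order $O(n\log^2n)$. All Newton steps below are of this kind.

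The method keeps its main iterates in a wide neighbourhood of the central path.

**Definition 2.1** *Let $\mu>0$. A point $x\in X$ is $\mu$-centred if*

$$\frac12\sum_{i=1}^n\frac{z_i}{x_i}\le\frac{f(z)-f(x)}{\mu}+7n\quad\text{for all } z\in X. \tag{2.1}$$

Such a point satisfies $f(x)-f^*\le7n\mu$.

**Note 2.1** *The minimizer of $f/\mu-\sum_i\log x_i$ is $\mu$-centred, by convexity of $f$. If $X$ is bounded, its analytic centre $x^c$ satisfies $\sum_i z_i/x_i^c=n$ for all $z\in X$. Hence every $x\in X$ with $x\ge x^c/2$ is $\mu$-centred for $\mu\ge(f(x)-f^*)/(6n)$.*

We need three classical facts [13, Section 4.1]. Let $\Theta$ have a positive definite Hessian on a bounded open convex set, tend to $+\infty$ at its boundary and be $\kappa$-self-concordant. This means $|\nabla^3\Theta(x)[h,h,h]|\le2\kappa\|h\|_x^3$, where $\|h\|_x^2=\nabla^2\Theta(x)[h,h]$. The *decrement* $\lambda$ at $x$ is the dual local norm of $\nabla\Theta(x)$. If $\kappa\lambda\le1/4$, then:

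- (N1) the Newton step stays in the domain, and the new decrement is at most $\kappa\lambda^2/(1-\kappa\lambda)^2$;
- (N2) $\Theta(x)-\min\Theta\le\lambda^2$;
- (N3) the distance from $x$ to the minimizer is at most $2\lambda$, in the local norm at either point.

### 2.2 Updating the barrier parameter

Suppose that a $\mu$-centred point is known. Conditions (1.1) and (2.1) are invariant under a rescaling of the variables, so we may assume that this point is $\mathbf 1$. Let $q=\lceil2\log_2(15n)\rceil$ and define on $X$

$$\Phi(x)=\frac2\mu f(x)+\sum_{i=1}^n\psi(x_i),\qquad \psi(t)=-\log t+\frac1q(5t)^{-q}.$$

The second term of $\psi$ prevents any coordinate from shrinking by more than a constant factor. Let $S=\{x\in X\mid\Phi(x)\le\Phi(\mathbf 1)\}$.

**Lemma 2.1** *Every $x\in S$ satisfies $x\ge\mathbf 1/10$ and $\mathbf 1^Tx\le30n$. The function $\Phi$ has a minimizer $\bar x$, and $\Phi(\mathbf 1)-\Phi(\bar x)\le15n$. Every $x\in X$ with $\Phi(x)-\Phi(\bar x)\le1/200$ is $(\mu/2)$-centred.*

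*Proof.* Using (2.1), $\psi(1)\le1$ and $\log t\le t/2$, we find

$$\Phi(x)-\Phi(\mathbf 1)\ge\frac12\sum_ix_i+\frac1q\sum_i(5x_i)^{-q}-15n.$$

On $S$ this gives $\mathbf 1^Tx\le30n$ and $(5x_i)^{-q}\le15nq\le2^q$. Thus $S$ is compact and the first two claims follow.

Let $\pi_i=-\bar x_i\psi'(\bar x_i)=1+(5\bar x_i)^{-q}$. Optimality of $\bar x$ and convexity of $f$ give

$$\sum_i\pi_i\Big(\frac{z_i}{\bar x_i}-1\Big)\le\frac2\mu\big(f(z)-f(\bar x)\big)\quad\text{for all } z\in X. \tag{2.2}$$

For $z=\mathbf 1$ the right-hand side is at most $14n$. An index with $\bar x_i\ge1/5$ has $\pi_i\le2$ and contributes at least $-2$ to the left-hand side. Any other index contributes at least $4\pi_i$. Hence $\sum_i\pi_i\le2n+16n/4=6n$.

Now let $\Phi(x)-\Phi(\bar x)\le1/200$ and $u=x/\bar x$. Since $\Phi+\sum_i\log x_i$ is convex, we have $\sum_i(u_i-1-\log u_i)\le1/200$, so that $|u_i-1|\le1/8$. Convexity of $\psi$ then gives

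$$\frac2\mu\big(f(x)-f(\bar x)\big)\le\frac1{200}+\sum_i\pi_i(u_i-1)\le n.$$

Combining this with (2.2) and $\pi_i\ge1$, we obtain

$$\frac12\sum_i\frac{z_i}{x_i}\le\sum_i\frac{z_i}{\bar x_i}\le\frac2\mu\big(f(z)-f(x)\big)+7n. \qquad\square$$

It remains to minimize $\Phi$ within $1/200$. We set

$$\beta=20\max\{3\gamma,\,q+2\},\qquad r=\frac1{4\beta},\qquad P=(60\beta n)^{3/2},$$

so that $\beta=O(\gamma\log n)$ and $\log P=O(\log n)$. Since $|\psi'''(t)|\le(q+2)\psi''(t)/t$, we have on $\Omega=\{x\in X\mid x\ge\mathbf 1/20\}$ the inequality

$$|\nabla^3\Phi(x)[h,h,h]|\le\beta\|h\|\,\nabla^2\Phi(x)[h,h],\qquad h\in\ker A. \tag{2.3}$$

This is the condition introduced by Bach [2]. Along a segment $x+th$ in $\Omega$, it says that the logarithm of the second derivative is $\beta\|h\|$-Lipschitz in $t$.

We record its consequences. Let $x\pm h\in\Omega$ and $\|h\|\le1/\beta$. Integrating twice gives

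$$\Phi(x+h)\le\Phi(x)+\nabla\Phi(x)[h]+\nabla^2\Phi(x)[h,h]. \tag{2.4}$$

Applying this to $-h$ and using $\Phi(x-h)\ge\Phi(\bar x)$ gives

$$\nabla\Phi(x)[h]\le\Phi(x)-\Phi(\bar x)+\nabla^2\Phi(x)[h,h]. \tag{2.5}$$

Next, let $x\in S$ and $h=\bar x-x$, so that $\|h\|\le60n$. Then

$$15n\ge\Phi(x)-\Phi(\bar x)=\int_0^1t\,\nabla^2\Phi(x+th)[h,h]\,dt\ge\nabla^2\Phi(x)[h,h]\int_0^1te^{-60\beta nt}\,dt.$$

The last integral is at least $\frac14(60\beta n)^{-2}$, and therefore

$$\nabla^2\Phi(x)[\bar x-x,\bar x-x]\le P^2. \tag{2.6}$$

### 2.3 Descent or deep cut

The next lemma explores a small ball around an arbitrary trial point $y$, which need not satisfy $Ay=b$. Its cost does not depend on the size of $\Phi$ or of its Hessian near $y$.

**Lemma 2.2** *Let $x\in S$, $0<\tau\le1/2$ and $\delta\ge1/200$. Let $y\in\mathbb R^n$ satisfy $y\ge0.08\cdot\mathbf 1$ and $\|y\|\le P$, and put $w^*=(1-\tau)x+\tau\bar x$. In $O(\log(P/\tau))$ steps, without knowing $\bar x$, one can compute one of the following:*

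*(a) a point $x^+\in S$ with $\Phi(x^+)\le\Phi(x)-\tau\delta/4$;*

*(b) a vector $g$ with $\|g\|\le1$ such that $g^T(w^*-y)\le-r$, provided that*

$$\Phi(x)-\Phi(\bar x)\ge\delta/2. \tag{2.7}$$

*Proof.* Let $H=(r/P)^2\nabla^2\Phi(x)$. On $\ker A$ we use the inner product $\langle h,h'\rangle=h^Th'+H[h,h']$ and its norm $|h|$. On the affine space $\mathcal A=\{w\mid Aw=b\}$ define

$$Q(w)=\|w-y\|^2+H[w-x,w-x].$$

Let $w_0$ be its minimizer, so that $Q(w)=Q(w_0)+|w-w_0|^2$. By (2.6),

$$H[w^*-x,w^*-x]\le r^2,\qquad |w^*-w_0|^2\le Q(w^*)\le4P^2. \tag{2.8}$$

To obtain (b), it suffices to find a set $C\subseteq\mathcal A$, defined by at most one linear inequality, such that $Q\ge4r^2$ on $C$ and such that (2.7) implies $w^*\in C$. Indeed, if $C$ is empty then (2.7) fails and we return $g=0$. Otherwise let $\hat w$ minimize $Q$ on $C$. If $w^*\in C$, the optimality condition at $\hat w$ reads

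$$(\hat w-y)^T(w^*-y)+H[\hat w-x,w^*-x]\ge Q(\hat w).$$

The second term is at most $r\sqrt{Q(\hat w)}$ by (2.8). Hence $g=(y-\hat w)/\sqrt{Q(\hat w)}$ satisfies (b).

If $Q(w_0)\ge4r^2$, we take $C=\mathcal A$. Assume from now on that $Q(w_0)<4r^2$. Every point of $\mathcal A$ within Euclidean distance $4r$ of $w_0$ is then within $6r$ of $y$, and so belongs to $\Omega$. We distinguish two cases.

**First case:** $\Phi(w_0)>\Phi(x)+33P^2$. Let $|h|\le2r$ and $h'=h/(1-\tau)$. Then $\|h'\|\le1/\beta$ and $\nabla^2\Phi(x)[h',h']\le16P^2$. By (2.4) and (2.5),

$$\Phi(x+h')\le\Phi(x)+15n+32P^2<\Phi(w_0).$$

Since $w^*+h=(1-\tau)(x+h')+\tau\bar x$, convexity gives $\Phi(w^*+h)<\Phi(w_0)$. Therefore $\nabla\Phi(w_0)[w^*+h-w_0]<0$ whenever $|h|\le2r$. It follows that the dual norm $a$ of $\nabla\Phi(w_0)$ is positive and that $w^*$ lies in

$$C=\{v\in\mathcal A\mid\nabla\Phi(w_0)[v-w_0]\le-2ra\}.$$

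Every $v\in C$ has $|v-w_0|\ge2r$, as required.

**Second case:** $\Phi(w_0)\le\Phi(x)+33P^2$. We follow the minimizers $w_t$ of

$$\Theta_t=t\Phi+B,\qquad B(w)=-\log\big(16r^2-|w-w_0|^2\big),\qquad w\in\mathcal A.$$

The barrier $B$ is $1$-self-concordant, its decrement is at most $1$ everywhere, and $\nabla^2B[h,h]\ge\beta^2|h|^2$. Write $a^2=t\nabla^2\Phi[h,h]$ and $c^2=\nabla^2B[h,h]$. By (2.3),

$$|\nabla^3\Theta_t[h,h,h]|\le a^2c+2c^3\le2(a^2+c^2)^{3/2},$$

so $\Theta_t$ is $1$-self-concordant.

Start at $w_0$ with $t=1/(324\cdot34P^2)$. Let $h$ have local norm $1$ and apply (2.5) to $h/18$. Since $\Phi(w_0)-\Phi(\bar x)\le34P^2$, we find $t\nabla\Phi(w_0)[h]\le1/9$. As $\nabla B(w_0)=0$, the initial decrement is at most $1/9$.

Multiplying $t$ by $9/8$ increases the Hessian and changes the gradient into $\frac98\nabla\Theta_t-\frac18\nabla B$. The decrement thus rises to at most $1/4$, and one Newton step brings it back to $1/9$. We continue until $t\ge16P/(r\tau\delta)$. We then take Newton steps until we reach a point $w$ with decrement $\lambda\le r/(16P)$. All this takes $O(\log(P/\tau))$ steps. By (N2), (N3) and convexity of $B$,

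$$|w-w_t|\le\frac{r^2}{2P},\qquad t\big(\Phi(w)-\Phi(w_t)\big)\le\lambda^2+\nabla B(w_t)[w_t-w]\le\lambda^2+2\lambda\le1. \tag{2.9}$$

If $\Phi(w)\le\Phi(x)-\tau\delta/4$, we return $x^+=w$. Otherwise we take

$$C=\{v\in\mathcal A\mid\langle w-w_0,v-w_0\rangle\ge8r^2\}.$$

Since $|w-w_0|<4r$, every $v\in C$ has $|v-w_0|\ge2r$.

It remains to show that (2.7) implies $w^*\in C$. Under (2.7), we have $\Phi(w^*)\le\Phi(x)-\tau\delta/2<\Phi(w)-\tau\delta/4$. Put $u=w_t-w_0$. Using (2.9), convexity of $\Phi$ and the optimality of $w_t$, we get

$$\frac{2P}r<t\big(\Phi(w_t)-\Phi(w^*)\big)\le t\nabla\Phi(w_t)[w_t-w^*]=\frac{2\big(\langle u,w^*-w_0\rangle-|u|^2\big)}{16r^2-|u|^2}.$$

If $|u|\le3r$, then (2.8) bounds the right-hand side by $12P/(7r)$, a contradiction. Hence $\langle u,w^*-w_0\rangle>|u|^2>9r^2$. By (2.8) and (2.9), replacing $u$ with $w-w_0$ changes the left-hand side by at most $r^2$. Thus $w^*\in C$. $\square$

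### 2.4 Counting deep cuts

We now explain how to choose the guesses. The perceptron algorithm locates a point of Euclidean norm $R$ after $O(R^2)$ cuts of unit margin. When the $l_1$ norm is at most $R$, a number of cuts that is nearly linear in $R$ is enough, and each of them costs one Newton step.

**Lemma 2.3** *Let $R\ge1$ and $M\ge15200\log(n+2R)$. There is a deterministic rule that, in round $k=0,1,\dots$, proposes a point $p_k>0$ with $\mathbf 1^Tp_k<n+2R$ and then receives a vector $g_k$ with $0<\|g_k\|\le1$. It takes one Newton step per round, with matrices of order at most $n+k+1$. If some $p^*\ge\mathbf 1$ with $\mathbf 1^T(p^*-\mathbf 1)\le R$ satisfies*

$$g_k^T(p^*-p_k)\le-2M\quad\text{for all } k<N,$$

*then $N\le20RM^2$.*

*Proof.* Let $\theta=1900/M^3$, so that $\theta\le M^{-2}$. Let $\alpha(p)=\mathbf 1^T(p-\mathbf 1)/(2R)$. Starting from $p_0=\mathbf 1$, define recursively

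$$G_k(p)=\operatorname{diag}(p_i^{-2})+\sum_{j<k}\frac{g_jg_j^T}{s_j(p)^2},\qquad s_k(p)=g_k^T(p_k-p)+M\sqrt{g_k^TG_k(p_k)^{-1}g_k}$$

and

$$V_k(p)=\tfrac12\log\det G_k(p)+\sum_i(2p_i-\log p_i)-\theta\sum_{j<k}\log\frac{s_j(p)}{s_j(p_j)}-\log\big(1-\alpha(p)\big)-\alpha(p).$$

The domain of $V_k$ is given by $p>0$, $\alpha(p)<1$ and $s_j(p)>0$ for $j<k$. It is bounded, and $V_k$ tends to $+\infty$ at its boundary. The point $p_{k+1}$ is the result of one Newton step for $V_{k+1}$ from $p_k$. Observe that $p_0$ minimizes $V_0$, with value $2n$.

**Self-concordancy.** Fix $p$ and a direction $h$. Write $G_k(p)=\sum_la_la_l^T$, where the $a_l$ are the gradients of the functions $\log p_i$ and $\log s_j$. Put

$$\rho_l=a_l^Th,\qquad u_l=G_k(p)^{-1/2}a_l,\qquad D_m=\sum_l\rho_l^mu_lu_l^T.$$

Since $\sum_lu_lu_l^T=I$, we have $D_1^2\preceq D_2$ and $\|D_1\|\le\|\rho\|_\infty$. Up to a constant, the first term of $V_k(p+th)$ equals $U(t)=\frac12\log\det\sum_l(1+t\rho_l)^{-2}u_lu_l^T$. Differentiation at $t=0$ gives

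$$U''=3\operatorname{tr}D_2-2\operatorname{tr}D_1^2,\qquad U'''=-12\operatorname{tr}D_3+18\operatorname{tr}D_1D_2-8\operatorname{tr}D_1^3.$$

Therefore

$$\operatorname{tr}D_2\le U''\le3\operatorname{tr}D_2,\qquad |U'''|\le38\|\rho\|_\infty U''. \tag{2.10}$$

Let $\|h\|_k$ denote the local norm of $V_k$. The logarithmic terms give $\|h\|_k^2\ge\theta\|\rho\|^2=\theta h^TG_kh$. Bounding the third derivative term by term, we conclude that $V_k$ is $\kappa$-self-concordant with $\kappa=19/\sqrt\theta$.

**Effect of a cut.** Let $\lambda=1/(M^3\sqrt\theta)$, so that $\kappa\lambda=1/100$. We show by induction that the decrement of $V_k$ at $p_k$ is at most $\lambda$. We have

$$V_{k+1}-V_k=\tfrac12\log(1+\omega)-\theta\log\frac{s_k}{s_k(p_k)},\qquad \omega(p)=\frac{g_k^TG_k(p)^{-1}g_k}{s_k(p)^2},\qquad \omega(p_k)=M^{-2}.$$

At $p_k$, the derivative $\zeta$ of $\log s_k$ along $h$ satisfies $|\zeta|\le\sqrt{h^TG_kh}/M\le\|h\|_k/(M\sqrt\theta)$. The derivative of $\log\omega$ is at most $2\|D_1\|+2|\zeta|$ in absolute value, and $\|D_1\|\le\|h\|_k$ by (2.10). Since $\theta\le M^{-2}$, it follows that

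$$|\nabla(V_{k+1}-V_k)(p_k)[h]|\le M^{-2}\big(\|D_1\|+2|\zeta|\big)\le3\lambda\|h\|_k.$$

Moreover, $G_{k+1}\preceq(1+M^{-2})G_k$ at $p_k$, so the cut divides $\operatorname{tr}D_2$ by at most $4/3$. By (2.10), $\|h\|_{k+1}\ge\|h\|_k/2$ at this point. The decrement of $V_{k+1}$ at $p_k$ is thus at most $8\lambda$. By (N1), its decrement at $p_{k+1}$ is at most $\lambda$, which completes the induction. By (N2),

$$\min V_{k+1}\ge V_k(p_k)+\tfrac12\log(1+M^{-2})-64\lambda^2\ge\min V_k+0.4\,M^{-2}.$$

**Comparison with $p^*$.** For $j<N$ we have $s_j(p^*)\ge2M$, and hence $\frac12\log\det G_N(p^*)\le N/(8M^2)$. We also have $s_j(p_j)\le M\|p_j\|_\infty\le M(n+2R)$ and $0\le\alpha(p^*)\le1/2$. Consequently

$$2n+\frac{0.4N}{M^2}\le V_N(p^*)\le\frac N{8M^2}+2n+2R+\theta N\log(n+2R)+1.$$

Our choice of $M$ gives $\theta\log(n+2R)\le1/(8M^2)$. Thus $0.15N\le3RM^2$. $\square$

### 2.5 Overall complexity

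**Theorem 2.1** *Let $f$ be $\gamma$-compatible with $1\le\gamma\le n$. Given $\gamma$, $\mu_0$, a $\mu_0$-centred point and $0<\epsilon<7n\mu_0$, one can deterministically compute $x\in X$ with $f(x)-f^*\le\epsilon$ in*

$$O\Big(\sqrt{\gamma n}\,\log^4n\,\Big\lceil\log_2\frac{7n\mu_0}\epsilon\Big\rceil\Big)\quad\text{steps.}$$

*The implied constant is absolute.*

*Proof.* It suffices to halve $\mu$ in $O(\sqrt{\gamma n}\log^4n)$ steps. By Lemma 2.1, we must reduce the gap $\Phi(x)-\Phi(\bar x)$ from $15n$ to $1/200$. We use $O(\log n)$ stages. Each stage starts with a point $x\in S$ whose gap is at most $\delta\ge1/200$, and ends with a point whose gap is at most $\delta/2$. Set

$$M=15200\log P,\qquad \tau=\sqrt{\frac r{M^3n}},\qquad R=1+60\sqrt{\frac n{Mr}}.$$

Then $n+2R\le P$, so Lemma 2.3 applies. Its rule is restarted at the beginning of each stage.

In one round of the stage we take the current proposal $p_k$ and apply Lemma 2.2 to

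$$y=(1-\tau)x+\frac r{2M}(p_k-\mathbf 1).$$

The bounds on $x$ and $p_k$ give $y\ge0.08\cdot\mathbf 1$ and $\|y\|\le P$. In case (a) we replace $x$ with $x^+$ and keep the proposal. In case (b) we keep $x$ and pass $g_k=g$ to the rule. If $g=0$, then (2.7) is false and the stage is over.

Suppose that the gap is still at least $\delta/2$ after some number of rounds. Since $\Phi(x)$ never increases, (2.7) held in all of them. At most $2/\tau$ of these rounds were of type (a). To count the others, let

$$p^*=\mathbf 1+\frac{2M\tau}r\,\bar x.$$

This point does not depend on $x$. It satisfies $p^*\ge\mathbf 1$ and $\mathbf 1^T(p^*-\mathbf 1)\le60Mn\tau/r\le R$. In every round,

$$w^*-y=\frac r{2M}(p^*-p_k),$$

so each round of type (b) gives $g_k^T(p^*-p_k)\le-2M$. By Lemma 2.3 there were at most $20RM^2$ such rounds.

We may therefore end the stage after

$$\lfloor2/\tau+20RM^2\rfloor+1=O\big(\sqrt{\beta nM^3}\big)=O\big(\sqrt{\gamma n}\,\log^2n\big)$$

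rounds. As $\gamma\le n$, all matrices have order $O(n\log^2n)$. Each round costs $O(\log n)$ steps and there are $O(\log n)$ stages, which gives the announced bound. $\square$

## 3 Proving near optimality

### 3.1 A family of objectives

We now count only evaluations of $f$ and allow unlimited computation. An evaluation at $x$ returns the germ of $f$ at $x$, that is, all the information contained in arbitrarily small neighbourhoods of $x$. This includes every derivative that exists there.

Let $n$ be large and assume for the moment that $\log^3n\le\gamma\le n$. The feasible set is the simplex $X=\{x>0\mid\mathbf 1^Tx=n\}$. Set

$$\eta=\frac1{\log n},\quad k=\lceil3\log_2n\rceil,\quad K=8k^{3/2},\quad \sigma=\frac{2K}{\eta\gamma},\quad s=\Big\lfloor\sqrt{\frac n{11\sigma}}\Big\rfloor,\quad L=s\sigma.$$

For large $n$ we have $\sigma\le1/8$, $s\le n$ and $24\le L\le\sqrt n$.

An objective is specified by a sequence of hidden indices $i_1,\dots,i_s\in\{1,\dots,n\}$, not necessarily distinct. Let $m(x)=\frac1n\sum_ix_i^{1+\eta}$ and define the convex function

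$$f_0(x)=\max\Big\{-L,\ \ L\big(m(x)-7\big),\ \ \max_{1\le j\le s}\big(-x_{i_j}^{1-\eta}-j\sigma\big)\Big\}.$$

To make $f_0$ small, one must give large values to many hidden coordinates. The shifts $j\sigma$ ensure that few of them are visible at a time. The second term makes evaluations far outside the simplex useless.

We smooth $f_0$ in logarithmic coordinates. Let $Z\in[-1,1]^n$ have independent coordinates with density proportional to $(1-u^2)^k$, and write $(\mathsf S\varphi)(\xi)=\mathbb E\,\varphi(\xi+\sigma Z)$. With componentwise exponentials and logarithms, define

$$\varphi_0(\xi)=f_0(e^\xi),\qquad \varphi_1=\mathsf S\varphi_0,\qquad \varphi_2(\xi)=(\mathsf S\varphi_1)(\xi)-\frac1n\mathbf 1^T\xi,\qquad f(x)=\varphi_2(\log x).$$

Thus $f(x)+\frac1n\sum_i\log x_i$ is an average of $f_0$ over *perturbations* of $x$, which multiply each coordinate by a factor in $[e^{-2\sigma},e^{2\sigma}]$. In particular $f$ is convex, and it is three times continuously differentiable. A perturbation multiplies $m(x)$ by a factor in $[1/2,2]$, and each $x_i^{1-\eta}$ by a factor in $(1-3\sigma,1+3\sigma)$.

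### 3.2 Two lemmas on smoothness

**Lemma 3.1** *Let $\varphi$ be measurable and locally bounded, with $|\varphi|\le B$ on $\xi+[-\sigma,\sigma]^n$. Then*

$$|\nabla(\mathsf S\varphi)(\xi)[v]|\le\frac K\sigma\,\|v\|\,\big((\mathsf S|\varphi|)(\xi)+2^{-k}B\big).$$

*Proof.* Let $\|v\|=1$. Differentiating the density gives $\nabla(\mathsf S\varphi)(\xi)[v]=\sigma^{-1}\mathbb E[\varphi(\xi+\sigma Z)\,v^TY]$, where $Y_i=2kZ_i/(1-Z_i^2)$. The normalizing factor of the density of $Z_i$ is at most $(k+1)/2$, so $\mathbb E|Y_i|^k\le(k+1)(2k)^k\le(4k)^k$.

The $Y_i$ are independent and symmetric. Khintchine's inequality, with constant $\sqrt k$, and Minkowski's inequality give $\mathbb E|v^TY|^k\le(K/2)^k$. The event $|v^TY|>K$ therefore contributes at most $K2^{-k}$ to $\mathbb E|v^TY|$. Splitting the expectation according to this event proves the claim. $\square$

**Lemma 3.2** *The function $f$ satisfies the inequality in* (1.1) *for all $x>0$ and all $h\in\mathbb R^n$.*

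*Proof.* If $m(x)>14$, the second term of $f_0$ is the largest at all perturbations of points near $x$. There $f$ is a constant plus a positive combination of the functions $x_i^{1+\eta}$ and $-\log x_i$, and the inequality holds even with $\gamma=1$. We may thus assume $m(x)\le14$. Let $\xi=\log x$ and $c=K/\sigma=\eta\gamma/2\ge1$.

For a function $\varphi$, write $W_\varphi=\nabla^2\varphi-\operatorname{diag}(\nabla\varphi)$. Put $W=W_{\varphi_2}$ and $v=h/x$, and let $\partial_v$ denote differentiation along $v$. The chain rule gives

$$\nabla^2f(x)[h,h]=W[v,v],\qquad \nabla^3f(x)[h,h,h]=(\partial_vW)[v,v]-2\sum_iv_i^2(Wv)_i. \tag{3.1}$$

Because of the exponents $1\pm\eta$, each smooth term $\varphi$ of the maximum defining $\varphi_0$ satisfies $W_\varphi=\eta\operatorname{diag}|\nabla\varphi|$. The distributional Hessian of a finite maximum of smooth functions is the Hessian of the active term plus a positive semidefinite measure. Convolution therefore gives

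$$W_{\varphi_1}\succeq\eta\operatorname{diag}(\mathsf S|\nabla\varphi_0|)\succeq\eta\operatorname{diag}|\nabla\varphi_1|.$$

Let $d_i=\mathsf S|\partial_i\varphi_1|+1/n$. Since $W=\mathsf SW_{\varphi_1}+I/n$, we obtain

$$W\succeq\eta\operatorname{diag}(d),\qquad |\partial_i\varphi_2|\le d_i. \tag{3.2}$$

Almost everywhere on $\xi+[-2\sigma,2\sigma]^n$ we have $\|\nabla\varphi_0\|\le56L$. Indeed, $m\le28$ there, and a term with index $j$ can only be active where $x_{i_j}^{1-\eta}\le L$. By Lemma 3.1, the norms of $\nabla\varphi_1$ and $W_{\varphi_1}$ are at most $56L(2c+1)\le n^2$ on $\xi+[-\sigma,\sigma]^n$.

We now apply Lemma 3.1 to $W_{\varphi_1}[v,v]\ge0$ and to $\partial_i\varphi_1$. Since $2^{-k}n^2\le1/n$, this gives

$$|(\partial_vW)[v,v]|\le c\|v\|\,W[v,v],\qquad |\partial_v\partial_i\varphi_2|\le c\|v\|\,d_i.$$

Hence $|(Wv)_i|\le(c+1)\|v\|d_i$. By (3.1) and (3.2),

$$|\nabla^3f(x)[h,h,h]|\le\Big(c+\frac{2(c+1)}\eta\Big)\|v\|\,W[v,v]\le3\gamma\|v\|\,W[v,v]. \qquad\square$$

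### 3.3 The lower bound

**Theorem 3.1** *There is an absolute constant $n_0$ with the following property. For all $n\ge n_0$ and $1\le\gamma\le n$, there exist a bounded feasible set $X$ with analytic centre $\mathbf 1$ and a finite family of $\gamma$-compatible objectives on $X$. Consider any method, possibly randomized, that makes at most $T$ evaluations and, for each objective in the family, returns with probability at least $1/2$ a point $x\in X$ with*

$$f(x)-f^*\le\tfrac14\big(f(\mathbf 1)-f^*\big). \tag{3.3}$$

*Then $T\ge\sqrt{\gamma n}/\log^5n$. This holds even if evaluations are allowed at every point of the open orthant.*

*Proof.* Assume first that $\gamma\ge\log^3n$, and use the family of Section 3.1.

**A successful point has large hidden coordinates.** On $X$ we have $x_i^\eta\le e$, so $m\le2e<6$ at all perturbations. The second term of $f_0$ is thus inactive, and $f(\mathbf 1)\le0$.

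Consider the feasible point obtained from $\mathbf 1/2$ by adding $n/(2s)$ to coordinate $i_j$ for each $j$. At all its perturbations, $x_{i_j}^{1-\eta}\ge n/(4es)\ge L$. It follows that $f^*\le1-L$, and (3.3) implies $f(x)\le-2L/3$.

On the other hand, $\sum_i\log x_i\le0$ on $X$, so $f(x)\ge-2x_{i_j}^{1-\eta}-j\sigma$ for every $j$. Since $L\ge24$, condition (3.3) implies

$$x_{i_j}\ge2\quad\text{for all } j\le s/2. \tag{3.4}$$

A feasible point has at most $n/2$ coordinates of this size.

**An evaluation has a short description.** Call $(j,i_j)$ a *true pair*. Consider an evaluation at a point $x$ with $m(x)\le14$. The numbers $a_i=x_i^{1-\eta}$ satisfy $\sum_ia_i\le n+n\,m(x)\le15n$. Let $t\in\{1,\dots,s\}$ be the smallest integer with

$$t\sigma\ge\min\Big\{L,\ \min_j\big(j\sigma+(1+3\sigma)a_{i_j}\big)\Big\}.$$

Define the set of candidate pairs

$$E(x,t)=\big\{(j,i)\ \big|\ j\sigma+(1-3\sigma)a_i\le t\sigma,\ \ j\sigma+(1+3\sigma)a_i>(t-1)\sigma\big\}.$$

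For each $i$, the admissible $j$ lie in an interval of length $1+6a_i$. Hence $|E(x,t)|\le92n$.

Every true pair satisfies the second inequality. A true pair that violates the first one gives a term of $f_0$ that is inactive at all perturbations of points near $x$. The germ of $f$ at $x$ is therefore determined by the true pairs in $E(x,t)$.

For this evaluation we record $t$ and the set of true pairs in $E(x,t)$ that have not been recorded before. If $m(x)>14$, the germ does not depend on the hidden indices, and we record $t=1$ and the empty set.

**Counting records.** Fix the random choices of the method, and assume without loss of generality that it makes exactly $T$ evaluations. Draw $i_1,\dots,i_s$ independently and uniformly. The sequence of records determines all the answers, and hence all the evaluation points and the output.

Consider a possible sequence of records containing $\ell$ pairs. If it occurs and (3.4) holds, then $\ell$ hidden indices take prescribed values. At least $\lfloor s/2\rfloor-\ell$ further indices lie in a prescribed set of size at most $n/2$. This has probability at most

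$$n^{-\ell}\,2^{\ell-\lfloor s/2\rfloor}=2^{-\lfloor s/2\rfloor}(2/n)^\ell.$$

Given the earlier records, the next one consists of one of $s$ values of $t$ and a subset of a known set of at most $92n$ pairs. Summing over all sequences, we find that the probability of success is at most

$$2^{-\lfloor s/2\rfloor}\Big(s\,(1+2/n)^{92n}\Big)^T\le2^{-\lfloor s/2\rfloor}\big(se^{184}\big)^T.$$

This bound remains valid after averaging over the random choices of the method. It must be at least $1/2$, so $T=\Omega(s/\log n)$. Since $s=\Omega(\sqrt{\gamma n}/\log^{5/4}n)$, we get $T\ge\sqrt{\gamma n}/\log^3n$ for large $n$.

**Small values of $\gamma$.** If $1\le\gamma<\log^3n$, let $d=\lceil\log^6n\rceil$. Take the above family with dimension $n'=\lfloor n/d\rfloor$ and constant $\gamma'=\gamma\sqrt d$, which satisfies $\log^3n'\le\gamma'\le n'$. Replace each variable by $d$ copies constrained to be equal, let the objective depend on the first copies, and fix the remaining $n-dn'$ variables to $1$.

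On feasible points and directions this multiplies $\|h/x\|$ by $\sqrt d$, so the new objectives are $\gamma$-compatible. The first part gives $T\ge\sqrt{\gamma'n'}/\log^3n\ge\sqrt{\gamma n}/\log^5n$ for large $n$. $\square$

**Note 3.1** *In the family of Section 3.1, the initial gap $f(\mathbf 1)-f^*$ lies between $L-4$ and $L$, so it is known in advance within a constant factor. By Note 2.1, Theorem 2.1 then achieves* (3.3) *in $O(\sqrt{\gamma n}\log^4n)$ steps. The two theorems thus bound the cost of the same task.*

## 4 Application to structured convex problems

In extended entropy optimization [4, 6], each nonlinear term of the objective involves a single variable. We can allow each term to couple the variables. Consider

$$\inf_{x\in X}\ c^Tx+\tfrac12x^TQx+\sum_{j=1}^mg_j(a_j^Tx), \tag{CEO}$$

where $Q\succeq0$, the vectors $a_j$ are nonnegative and nonzero, and the convex $C^3$ functions $g_j$ satisfy $|g_j'''(t)|\le\kappa g_j''(t)/t$ for $t>0$. Examples are $t\log t$ with $\kappa=1$, the power $t^p$ for $p>1$ with $\kappa=|p-2|$, and the inverse power $t^{-p}$ for $p>0$ with $\kappa=p+2$. Large exponents arise when a maximum load or a minimum utility is approximated by a sum of powers.

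Since $|a_j^Th|\le(a_j^Tx)\,\|h/x\|$, the objective is $\gamma$-compatible with $\gamma=\max\{1,\kappa/3\}$. Theorem 2.1 gives the following result.

**Corollary 4.1** *If $\kappa\le3n$, a $\mu$-centred point for* (CEO) *can be turned into a $(\mu/2)$-centred point in $O(\sqrt{(1+\kappa)n}\,\log^4n)$ steps, whatever the number $m$ of terms.*

The barrier of [6] gives $O((1+\kappa)\sqrt n)$ steps per halving for this problem. Introducing one epigraph variable per term gives a bound that grows like $\sqrt m$, which may be preferable when there are few terms.

## 5 Concluding remarks

For linearly constrained problems with a $\gamma$-compatible objective and $1\le\gamma\le n$, a constant reduction of the gap from a centred point costs $\sqrt{\gamma n}$ steps in the worst case, up to logarithmic factors. The classical factor $\sqrt n$ is therefore unavoidable for methods that learn the objective through local evaluations. The classical factor $\gamma$ can be replaced by its square root.

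We have not tried to optimize the constants or the powers of $\log n$, and the method is not practical in its present form. Our bound improves on the classical one only when $\gamma$ exceeds a power of $\log n$. Three questions remain open.

- Theorem 3.1 concerns a single constant reduction of the gap. It does not show that the factor $\log(1/\epsilon)$ in Theorem 2.1 is necessary.
- Our method does not handle nonlinear constraints. With $m$ compatible constraints, one may ask whether about $\sqrt{\gamma n+m}$ Newton steps suffice.
- Lemma 2.3 uses the geometry of the orthant. We do not know the best dependence on $\gamma$ for objectives that are compatible with the barrier of the semidefinite cone.
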